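# Dynamic Interactive Learning of Rankings in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn an evolving ranking of $n$ items from a user who points out one adjacent pair in the wrong order, and whose feedback is adversarial with probability $p<1/2$. Known algorithms with near-optimal mistake bounds maintain a weight on each of the $n!$ rankings. The known efficient alternative has a mistake bound of order $n^2$, and an efficient implementation of the weighted algorithm under noise has been open since the model was introduced. We give a deterministic learner that uses $O(n^2)$ arithmetic operations per round and, for every fixed $p<1/2$, identifies a static ranking with $O(n\log^2 n)$ queries. It also tracks a moving ranking without being given a transition graph. Beyond the cost of noticing a change, it pays $O(1)$ mistakes per adjacent swap of the target, or $O(\log^2 n)$ mistakes per item that the target relocates. The static bound and the cost per relocation are within a factor $O(\log n)$ of the best possible with unlimited computation.

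## 1 Introduction

A recommender system shows a user an ordered list and learns from the corrections it gets back. Some corrections are wrong, and the user's preferences change over time. The system should show few wrong lists, and it must compute each list quickly.

Emamjomeh-Zadeh and Kempe [2017] modeled this interaction as search in a graph whose vertices are the candidate structures, with rankings as their first application. They showed that $O(n\log n)$ queries suffice at any fixed noise rate $p<1/2$, and that $\Omega(n\log n)$ are necessary. For noiseless feedback they obtained a polynomial-time implementation by sampling linear extensions, and they left the noisy case open. Emamjomeh-Zadeh, Kempe, Mahdian and Schapire [2020] let the target move. Gao, Maranzatto and Reyzin [2022] then gave a common treatment of the different movement models. On rankings, the weighted algorithms of both papers keep at least $n!$ numbers.

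To avoid such costs, Gao et al. also analyzed the learner that adopts every correction. On rankings this is bubble sort, and their bound is $O(n^2B+pR)$ mistakes for $B$ moves in $R$ rounds. More recently, Alon, Moran and Moran [2026] allowed corrections on arbitrary pairs and proved that $k$ lies lead to $\Theta(n\log n+nk)$ queries. Their method is based on log-concave distributions, which can be sampled efficiently, but the bound gives nothing when a constant fraction of the feedback is false.

We show that polynomial time costs at most a logarithmic factor over the bounds of the weighted algorithms. The table compares the bounds for fixed $p<1/2$ and $B\ge1$, with constants omitted and $\Gamma=B\log(2R/B)$.

| Target | Known, exponential time | Known, polynomial time | This paper, polynomial time |
|---|---|---|---|
| Static (queries) | $n\log n$ | $n^2$ | $n\log^2 n$ |
| $B$ adjacent swaps | $(n+B)\log n+\Gamma$ | $n^2B+pR$ | $n\log^2 n+\Gamma$ |
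| $B$ relocations of an item | $(n+B)\log n+\Gamma$ | $n^2B+pR$ | $(n+B)\log^2 n+\Gamma$ |

We do not reach $O(n\log n)$. Whether a polynomial-time learner can do so at a constant noise rate remains open.

**Approach and related work.** The learner needs no distribution over rankings. Any predictions for the pairs, even cyclic ones, can be turned into a list that agrees with them on all adjacent pairs. This connects interactive ranking to the *online gambling* problem [Abernethy, 2010].

Hazan, Kale and Shalev-Shwartz [2012] gave an efficient algorithm for online gambling, using a dyadic decomposition of the order matrix. Christiano [2014] applied the log-determinant regularizer to problems of this kind, and Moridomi, Hatano and Takimoto [2018] used it to sharpen the gambling bound. Our potential function builds on these works. Given our reduction, a static bound could also be derived from their regret bounds.

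The new parts are the reduction itself and the treatment of a moving target. For the latter, we show that erasing everything known about one item costs only a constant in divergence, wherever that item has moved.

## 2 Preliminaries

Throughout, $\varepsilon=1-2p>0$ and $H$ is the binary entropy. For statements about running time, $p$ is rational.

### 2.1 Static model

**Definition 2.1 (Feedback graph [Emamjomeh-Zadeh and Kempe, 2017]).** The candidate structures are the vertices of a graph $G$, and one vertex $t$ is the target. When the learner proposes $q$, the feedback is either an *acceptance* or a *correction*, which is a neighbor of $q$. An acceptance is correct if $q=t$. A correction is correct if it lies on a shortest path from $q$ to $t$.

A fresh coin is tossed in each round. With probability $1-p$, the adversary must give correct feedback of its choice. With probability $p$, it may give any feedback, including a false acceptance.

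**Definition 2.2 (Ranking graph).** The vertices are the orderings of $n\ge2$ items. Two orderings are neighbors if they differ by a swap of adjacent items.

If $b$ comes immediately before $a$ in the proposal, we write $(a,b)$ for the correction that swaps them. It is correct exactly when $a$ precedes $b$ in the target.

Emamjomeh-Zadeh and Kempe also consider click feedback, which says that an item should precede a whole block directly above it. Our upper bounds cover this too: the learner reads the click as a correction between that item and its immediate predecessor.

### 2.2 Dynamic model

There are $R$ rounds. The adversary chooses the target $t_r$ of round $r$ with knowledge of the past, but before that round's coin is tossed. The target changes at most $B<R$ times. A *mistake* is a round in which the proposal differs from $t_r$.

We quote two bounds for comparison only.

**Theorem 2.3 (Emamjomeh-Zadeh et al. [2020]).** *Suppose $G$ is undirected with $N$ vertices, and the target moves along a known transition graph of maximum degree $\Delta$. There is an algorithm with running time $\mathrm{poly}(N)$ whose expected number of mistakes is at most*
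$$\frac{\log N+B\log\Delta+R\,H(B/R)}{1-H(p)}.$$

**Theorem 2.4 (Gao et al. [2022]).** *On a graph of diameter $d$, with $p$ fixed and $B\ge1$, following the feedback makes $O(dB+pR)$ mistakes in expectation.*

For rankings, $N=n!$ and $d=\binom n2$.

We will not assume a transition graph, and instead measure how far the target travels. A *relocation* removes one item and reinserts it anywhere.

**Definition 2.5 (Path lengths).** The *swap length* of a target sequence is the sum over $r$ of the least number of adjacent swaps taking $t_r$ to $t_{r+1}$. Its *relocation length* is defined in the same way with relocations.

## 3 A unified reduction

We first reduce the probabilistic problem, on any feedback graph, to a deterministic one.

A *corrector* is a deterministic procedure that holds a proposal and changes it only when it receives a correction. Let $y_j=1$ if the $j$th correction it receives is correct for the target at that time, and $y_j=-1$ otherwise.

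**Definition 3.1 (Excess).** A corrector has *excess $A\ge0$ at rate $\eta\ge0$* if, for every allowed target sequence and every sequence of $T$ corrections,
$$\sum_{j=1}^T y_j\le \eta T+A .$$

We shield the corrector with a counter, so that isolated lies do not dislodge a correct proposal. Similar counters appear in change detection [Page, 1954] and in noisy search [Feige et al., 1994].

> **Algorithm 1** (Confidence counter with cap $m\ge1$)
>
> Start with $c=0$. In each round, propose the corrector's current proposal.
> - On an acceptance, set $c\gets\min\{c+1,m\}$.
> - On a correction with $c>0$, set $c\gets c-1$ and discard the correction.
> - On a correction with $c=0$, pass it to the corrector.

**Theorem 3.2.** *Suppose the corrector has excess $A$ at a rate $\eta\le\varepsilon/2$. With $m=1+\lfloor\frac1{2\varepsilon}\ln\frac R{B+1}\rfloor$, the number $M$ of mistakes of Algorithm 1 satisfies*
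$$\mathbb E[M]\le\frac{2A}{\varepsilon}+\frac{B+1}{\varepsilon^2}\Big(6+\ln\frac R{B+1}\Big).$$

*Proof.* Let $\rho=p/(1-p)$. Then $\rho\le e^{-2\varepsilon}$, so $\rho^m\le(B+1)/R$. For the current proposal $q$, target $t$ and counter $c$, define
$$\psi=\begin{cases}2\sum_{l=1}^c\rho^l & q=t,\\ -c & q\ne t.\end{cases}$$
We have $-m\le\psi\le1/\varepsilon$. The proposal changes only when $c=0$, and then $\psi=0$ in both cases.

Let $\Phi=\psi+\sum_j(y_j-\eta)$, where the sum is over the corrections passed on so far. We bound the change in $\Phi$ caused by one round's feedback.

Suppose first that $q\ne t$. Correct feedback either lowers $c$ or is passed on with $y_j=1$, so $\Phi$ rises by at least $1-\eta$. No feedback lowers $\Phi$ by more than $1+\eta$. The expected change is therefore at least
$$(1-p)(1-\eta)-p(1+\eta)=\varepsilon-\eta\ge\varepsilon/2.$$

Suppose next that $q=t$. No feedback lowers $\Phi$ by more than $2\rho^c$; for $c=0$ this holds because $1+\eta\le2$. If $c<m$, correct feedback raises $\Phi$ by $2\rho^{c+1}$. Since $(1-p)\rho=p$, the expected change is then nonnegative. If $c=m$, it is at least $-2p\rho^m\ge-(B+1)/R$.

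Each move of the target lowers $\Phi$ by at most $m+1/\varepsilon$. Initially $\Phi=0$, and at the end $\Phi\le A+1/\varepsilon$. Hence
$$\frac\varepsilon2\,\mathbb E[M]\le A+(B+1)\Big(m+1+\frac1\varepsilon\Big).$$
Substituting $m$ gives the claim. ∎

As a first consequence, the term $pR$ in Theorem 2.4 can be avoided at almost no computational cost.

**Corollary 3.3.** *On an unweighted undirected graph of diameter $d$, Algorithm 1 with the corrector that follows the feedback makes $O\big((B+1)(d/\varepsilon+\varepsilon^{-2}\log\frac{2R}{B+1})\big)$ mistakes in expectation.*

*Proof.* The $j$th correction lowers the distance to the target by at least $y_j$. The distance starts at most $d$, and each move raises it by at most $d$. So the corrector has excess $d(B+1)$ at rate $0$. ∎

**Corollary 3.4.** *Suppose the target is static and the corrector has excess $A$ at a rate $\eta\le\varepsilon/2$. For $0<\delta\le1/2$, the target can be identified with probability at least $1-\delta$ using*
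$$O\Big(\frac A\varepsilon+\frac1{\varepsilon^2}\log\frac{A+1/\varepsilon}{\delta}\Big)$$
*queries in expectation.*

The learner stops when the counter first reaches a suitable cap. See Appendix A.1 for the proof.

## 4 Query complexity lower bound

A static ranking requires $\Omega(n\log n)$ queries even when all feedback is correct [Emamjomeh-Zadeh and Kempe, 2017, Theorem 3.3]. A standard counting argument shows that each relocation costs $\Omega(\log n)$ mistakes.

**Proposition 4.1.** *Let $n\ge6$, $\ell=\lfloor\log_3(n/2)\rfloor$ and $R\ge B\ell$. Against a target that makes at most $B$ relocations, every learner can be forced to make $3B\ell/4$ mistakes in expectation, using only correct feedback.*

*Proof.* Fix the order of all items except one item $x$. Play $B$ phases of $\ell$ rounds. At the start of each phase, put $x$ in a uniformly random one of its $n$ possible places.

If the proposal has an inverted adjacent pair not involving $x$, return the first such pair. This answer does not depend on the place of $x$. Otherwise return a correct answer, which is an acceptance or one of the at most two adjacent pairs involving $x$.

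Each proposal thus has at most three possible answers. Given the earlier phases and the learner's randomness, at most $(3^\ell-1)/2\le n/4$ different proposals can occur in the phase. With probability at least $3/4$, none of them is the target. ∎

## 5 Efficient algorithm for rankings

Let $L=\lceil\log_2 3n\rceil$. Our main result is the following.

**Theorem 5.1.** *For every $p<1/2$ there is a deterministic learner on the ranking graph with the following guarantee. If the target changes at most $B$ times, with swap length at most $P$ and relocation length at most $Q$, then the expected number of mistakes is at most*
$$\frac{52\,nL^2}{\varepsilon^2}+\min\Big\{\frac{48\,P}{\varepsilon^2},\ \frac{1010\,QL^2}{\varepsilon^3}\Big\}+\frac{B+1}{\varepsilon^2}\Big(6+\ln\frac R{B+1}\Big).$$
*The learner is given only $n,p,B,R$. Each round takes $O(n^2)$ arithmetic operations on numbers of polynomial bit length.*

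By Theorem 3.2, it suffices to build an efficient corrector of small excess.

### 5.1 From pairwise scores to a ranking

The following is Rédei's [1934] theorem that every tournament has a Hamiltonian path.

**Lemma 5.2.** *Let $f$ be a real function on ordered pairs of distinct items with $f(a,b)=-f(b,a)$. With $O(n^2)$ evaluations of $f$, one can find a ranking such that every possible correction $(a,b)$ to it has $f(a,b)\le0$.*

*Proof.* Insert the items one at a time. Put $x$ immediately before the first item $b$ with $f(x,b)\ge0$, or at the end if there is none. Every consecutive pair then has a nonnegative score in its listed order. A correction reverses such a pair. ∎

This is where we use the fact that corrections concern adjacent items. The scores need not be consistent with any ranking.

### 5.2 The corrector

Fix $0<\eta<1$ and set
$$\theta=\frac{\eta}{18L},\qquad\beta=\frac{2\eta}3,\qquad\tau=\Big\lceil\frac{126L^2}{\eta^2}\Big\rceil .$$

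The corrector keeps a positive definite Hermitian $n\times n$ matrix $Y$, indexed by the items. Write $e_a$ for a standard basis vector and $\mathrm i$ for the imaginary unit, and let
$$E_{ab}=\mathrm i\,(e_ae_b^{\top}-e_be_a^{\top}).$$
This matrix is Hermitian, and $\operatorname{tr}(E_{ab}W)=2\operatorname{Im}W_{ab}$ for every Hermitian $W$.

We use three operations on $Y$.

- **Cap**$(a)$: if $Y_{aa}>1$, add $(1-1/Y_{aa})\,e_ae_a^\top$ to $Y^{-1}$.
- **Step**$(a,b)$: subtract $\theta E_{ab}$ from $Y^{-1}$.
- **Reset**$(a)$: replace row and column $a$ of $Y$ by those of the identity.

The first two are low-rank updates of the kind used by Kulis, Sustik and Dhillon [2009]. By the Woodbury formula, each takes $O(n^2)$ arithmetic operations. Explicitly, when $Y_{aa}>1$, Cap$(a)$ replaces $Y$ by
$$Y-\frac{Y_{aa}-1}{Y_{aa}^2}\,Ye_ae_a^\top Y. \tag{1}$$
This makes the $(a,a)$ entry equal to $1$ and increases no diagonal entry.

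Let $h(a,b)$ be the value that $\operatorname{Im}Y_{ab}$ would have after capping $a$ and $b$, the smaller index first. By (1), it can be computed in constant time from the $2\times2$ block of $Y$ on $\{a,b\}$. Also $h(a,b)=-h(b,a)$.

The corrector also keeps numbers $u(a,b)=-u(b,a)\in[-2,2]$. They absorb adjacent swaps of the target and are updated by projected gradient descent [Zinkevich, 2003].

> **Algorithm 2** (Corrector for rankings)
>
> Work in *epochs* of $n\tau$ corrections. At the start of each epoch, set $Y=I$ and $u=0$, and give every item age $0$.
>
> Propose the ranking of Lemma 5.2 for the scores $f=2Lh+u$. On receiving the correction $(a,b)$:
> 1. Cap $a$ and $b$, the smaller index first. Then apply Step$(a,b)$.
> 2. Set $u(a,b)\gets\min\{2,\,u(a,b)+\beta\}$ and $u(b,a)\gets-u(a,b)$.
> 3. Add $1$ to the ages of $a$ and $b$. Reset each item whose age has reached $\tau$, and set its age to $0$.

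**Theorem 5.3.** *Against targets of swap length at most $P$ and relocation length at most $Q$, Algorithm 2 has excess*
$$\frac{13nL^2}{\eta}+\min\Big\{\frac{12P}\eta,\ \tau Q\Big\}$$
*at rate $\eta$.*

### 5.3 Analysis

A *labeling* assigns distinct strings in $\{0,1\}^L$ to some of the items. If $a$ and $b$ are both labeled, let $s(a,b)=1$ when the label of $a$ is lexicographically smaller, and $s(a,b)=-1$ otherwise. If either is unlabeled, let $s(a,b)=0$.

The next lemma is a Hermitian form of the decomposition of Hazan et al. [2012].

**Lemma 5.4.** *Each labeling has an associated Hermitian matrix $Z$ with*
$$Z\succeq\tfrac12I,\qquad Z_{aa}=1,\qquad\operatorname{tr}(E_{ab}Z)=\frac{s(a,b)}L .$$
*Changing, adding or removing the label of $a$ affects only row and column $a$ of $Z$.*

*Proof.* Take orthonormal vectors $g_w$, one for each binary string $w$ of length less than $L$. To an item $a$ with label $w_1\cdots w_L$, assign the unit vector
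$$v_a=\frac1{\sqrt L}\sum_{l=1}^L\mathrm i^{\,w_l}\,g_{w_1\cdots w_{l-1}}.$$
Give each unlabeled item its own unit vector, orthogonal to all the others. Let $X_{ab}=v_a^*v_b$ and $Z=(I+X)/2$. Since $X$ is a Gram matrix of unit vectors, $Z\succeq\frac12I$ and $Z_{aa}=1$.

Suppose the labels of $a$ and $b$ first differ at position $l$, where $a$ has $0$ and $b$ has $1$. Then $X_{ab}=(l-1+\mathrm i)/L$, so $2\operatorname{Im}Z_{ab}=1/L$. The remaining cases follow from Hermitian symmetry and orthogonality. ∎

We measure progress by
$$D(Z,Y)=\operatorname{tr}(ZY^{-1})-\ln\det(ZY^{-1})-\dim Y.$$
This is the Kullback–Leibler divergence between the centered circular complex Gaussians with covariances $Z$ and $Y$. In particular, it is nonnegative, and it does not increase when a coordinate is deleted from both matrices.

**Lemma 5.5.** *Let $Z$ be the matrix of a labeling and let $Y$ be positive definite. In each case below, the new matrix $Y'$ is positive definite.*

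1. *After Cap$(a)$, we have $D(Z,Y')\le D(Z,Y)$.*
2. *If $Y_{aa},Y_{bb}\le1$, then after Step$(a,b)$,*
$$D(Z,Y')-D(Z,Y)\le-\frac{\theta\,s(a,b)}L+2\theta\operatorname{Im}Y_{ab}+6\theta^2 .$$
3. *Let $Z'$ be the matrix of any labeling that agrees with the given one on all items other than $a$. After Reset$(a)$, we have $D(Z',Y')\le D(Z,Y)+\ln2$.*

*Proof.* For part 1, assume $x=Y_{aa}>1$. A positive semidefinite matrix is added to $Y^{-1}$, so $Y'$ is positive definite. The trace term of $D$ grows by $1-1/x$, and $\det Y^{-1}$ is multiplied by $x$. The change in $D$ is $1-1/x-\ln x\le0$.

For part 2, note that $E_{ab}\preceq e_ae_a^\top+e_be_b^\top$. Hence
$$Y^{1/2}E_{ab}Y^{1/2}\preceq(Y_{aa}+Y_{bb})I\preceq2I.$$
Since $\theta<1/5$, the matrix $Y^{-1}-\theta E_{ab}$ is positive definite. The change in $D$ is
$$-\theta\operatorname{tr}(E_{ab}Z)-\ln\det(I-\theta YE_{ab}).$$
The determinant depends only on the $2\times2$ blocks on $\{a,b\}$. It equals $1-w$, where
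$$w=2\theta\operatorname{Im}Y_{ab}+\theta^2\big(Y_{aa}Y_{bb}-|Y_{ab}|^2\big).$$
The last bracket lies in $[0,1]$, so $|w|\le2.2\,\theta<1/2$. Therefore
$$-\ln(1-w)\le w+w^2\le2\theta\operatorname{Im}Y_{ab}+6\theta^2 .$$

For part 3, let $Z_-$ and $Y_-$ be $Z$ and $Y$ with coordinate $a$ deleted. Then $Y'$ is block diagonal with blocks $Y_-$ and $1$, so it is positive definite. Deleting coordinate $a$ from $Z'$ also gives $Z_-$, and $Z'_{aa}=1$. Thus
$$D(Z',Y')=D(Z_-,Y_-)+\ln\frac{\det Z_-}{\det Z'}.$$
The first term is at most $D(Z,Y)$. The ratio of determinants is $(Z'^{-1})_{aa}$, which is at most $2$ because $Z'\succeq\frac12I$. ∎

Part 3 is what makes tracking possible, since its bound does not depend on how far the label of $a$ moves.

*Proof of Theorem 5.3.* Fix the entire sequence of targets and the $T$ corrections. In hindsight we will choose, at each time, a labeling with matrix $Z$ and antisymmetric numbers $u^*(a,b)\in[-2,2]$. The choice will obey two rules:

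- Within an epoch, an item's label changes only when that item is reset.
- At the start of each epoch, $u^*=0$.

Consider the potential
$$\Psi=\frac L\theta\,D(Z,Y)+\frac1{2\beta}\sum_{a<b}\big(u(a,b)-u^*(a,b)\big)^2\ \ge0 .$$

Take a correction $(a,b)$, with $h$ and $u$ evaluated before it is processed. By parts 1 and 2 of Lemma 5.5, line 1 of Algorithm 2 changes $\Psi$ by at most
$$-s(a,b)+2Lh(a,b)+6L\theta .$$
Clipping at $2$ cannot move $u(a,b)$ away from $u^*(a,b)$, so line 2 changes $\Psi$ by at most
$$u(a,b)-u^*(a,b)+\beta/2 .$$
Lemma 5.2 gives $2Lh(a,b)+u(a,b)\le0$. The two lines together therefore change $\Psi$ by at most
$$-s(a,b)-u^*(a,b)+2\eta/3. \tag{2}$$

Let $C=(L/\theta)\ln2$. Our parameters give $C\le13L^2/\eta$ and $C\le\eta\tau/10$. There are at most $2T/\tau$ resets, and by part 3 of Lemma 5.5 each raises $\Psi$ by at most $C$. There are at most $1+T/(n\tau)$ epochs. Each starts with $\Psi\le nC$, because $D(Z,I)=-\ln\det Z\le n\ln2$.

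Let $s_j$ and $u_j^*$ denote the values at the $j$th correction. Let $V$ be the total increase of $\Psi$ caused by changes in $u^*$ within epochs. Summing (2) over all epochs gives
$$\sum_{j=1}^T(s_j+u_j^*)\le\Big(\frac23+\frac15+\frac1{10}\Big)\eta T+nC+V=\frac{29}{30}\eta T+nC+V. \tag{3}$$
We apply (3) with two different choices.

*Swaps.* Throughout each epoch, label the items by their ranks in the target at the start of that epoch. Choose $u^*$ so that $s(a,b)+u^*(a,b)$ is $1$ if $a$ precedes $b$ in the current target, and $-1$ otherwise. Then $s_j+u_j^*=y_j$.

An adjacent swap changes $u^*$ on one pair, which raises $\Psi$ by at most $16/(2\beta)=12/\eta$. So $V\le12P/\eta$, and (3) gives the first bound.

*Relocations.* Take $u^*=0$, so that $V=0$. Represent the target by giving the items distinct real positions. When an item is relocated, give it a suitable position never used before, and leave all other positions unchanged.

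Within an epoch, the resets of an item cut time into intervals, which we call its *lives*. An epoch has at most $2n$ resets, and hence at most $3n\le2^L$ lives. Call a life *clean* if its item is not relocated during it. A clean life has a single position.

During a clean life, label the item by the rank of that position among the distinct positions of the epoch's clean lives. During any other life, leave the item unlabeled. Labels then change only at resets, as required.

If both items of the $j$th correction are in clean lives, then $s_j=y_j$. Otherwise $s_j=0\ge y_j-1$. At most $Q$ lives in all are not clean, and each life takes part in at most $\tau$ corrections. Thus $\sum_jy_j\le\sum_js_j+\tau Q$, and (3) gives the second bound. ∎

*Proof of Theorem 5.1.* Run Algorithm 1 with Algorithm 2 as its corrector and $\eta=\varepsilon/2$. Then $\tau\le505L^2/\varepsilon^2$, and the mistake bound follows from Theorems 3.2 and 5.3.

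A round requires a constant number of matrix operations, each of cost $O(n^2)$, and at most one application of Lemma 5.2. Appendix A.2 shows that numbers of polynomial bit length suffice. ∎

### 5.4 Consequences

Theorem 5.3 with $P=0$, together with Corollary 3.4, gives an efficient learner for the original static problem.

**Corollary 5.6.** *For every $p<1/2$ and $0<\delta\le1/2$, a static ranking can be identified with probability at least $1-\delta$, in polynomial time per round, using*
$$O\Big(\frac{n\log^2n+\log(1/(\varepsilon\delta))}{\varepsilon^2}\Big)$$
*queries in expectation.*

Taking $P=B$ or $Q=B$ in Theorem 5.1 gives two instances of the Drifting Target model.

**Corollary 5.7.** *Fix $p<1/2$ and let $B\ge1$. If each move is an adjacent swap, the learner of Theorem 5.1 makes*
$$O\big(n\log^2n+B\log(2R/B)\big)$$
*mistakes in expectation. If each move is a relocation, it makes*
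$$O\big((n+B)\log^2n+B\log(2R/B)\big)$$
*mistakes in expectation.*

Both bounds are at most $O(\log n)$ times the bound of Theorem 2.3. For adjacent swaps the ratio is $O(1)$ once $B\ge n\log n$.

Theorem 5.3 does not require the lies to be random. If $k$ of the $T$ corrections are false, then $\sum_jy_j=T-2k$.

**Corollary 5.8.** *If the target is static and at most $k$ corrections are false, Algorithm 2 receives at most*
$$\frac{2k+13nL^2/\eta}{1-\eta}$$
*corrections. It does not need to know $k$.*

A lie therefore costs about two rounds. When corrections may concern arbitrary pairs, a lie costs $\Theta(n)$ rounds even with unlimited computation [Alon et al., 2026].

Finally, the factor $L^2$ is the inverse square of the margin $1/L$ in Lemma 5.4. That margin is optimal up to a constant for Euclidean embeddings of a linear order [Forster et al., 2003]. A better embedding alone will not remove the remaining logarithm.

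## References

- J. Abernethy. Can we learn to gamble efficiently? Open problem, *COLT*, 2010.
- N. Alon, S. Moran and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.
- P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
- E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. *NeurIPS*, 2017. arXiv:1710.05422.
- E. Emamjomeh-Zadeh, D. Kempe, M. Mahdian and R. E. Schapire. Interactive learning of a dynamic structure. *ALT*, 2020.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- J. Forster, N. Schmitt, H. U. Simon and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.
- X. Gao, T. Maranzatto and L. Reyzin. A unified analysis of dynamic interactive learning. arXiv, 2022.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
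- B. Kulis, M. Sustik and I. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 2009.
- K. Moridomi, K. Hatano and E. Takimoto. Online linear optimization with the log-determinant regularizer. *IEICE Transactions on Information and Systems*, 2018.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- L. Rédei. Ein kombinatorischer Satz. *Acta Litterarum ac Scientiarum (Szeged)*, 1934.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proofs of technical statements

### A.1 Proof of Corollary 3.4

Run Algorithm 1 with
$$m=\Big\lceil\frac1{2\varepsilon}\ln\Big(1+\frac{4(A+1/\varepsilon)}{\delta}\Big)\Big\rceil .$$
Stop and output the proposal when $c$ first equals $m$. Each estimate below is applied to the process truncated after finitely many rounds, and then passed to the limit.

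No round begins with $c=m$, and the target does not move. The proof of Theorem 3.2 therefore gives
$$\mathbb E[M]\le\frac2\varepsilon\Big(A+\frac1\varepsilon\Big).$$

The quantity $c\cdot\mathbf 1[q=t]$ is at most $m$. It is unchanged in rounds with $q\ne t$, and it rises by at least $\varepsilon$ in expectation in the other rounds. So the expected number of rounds with $q=t$ is at most $m/\varepsilon$. Adding the two estimates gives the query bound.

To bound the error probability, let $W=(e^{2\varepsilon c}-1)\,\mathbf 1[q\ne t]$. Since $\tanh\varepsilon\le\varepsilon$,
$$pe^{2\varepsilon}+(1-p)e^{-2\varepsilon}=\cosh2\varepsilon-\varepsilon\sinh2\varepsilon\le1.$$
Hence $W$ does not increase in expectation in a round with $q\ne t$ and $c>0$. In a round with $q\ne t$ and $c=0$, its expected increase is at most
$$p(e^{2\varepsilon}-1)\le(1-p)(1-e^{-2\varepsilon})\le2\varepsilon .$$
Rounds with $q=t$ leave $W=0$. It follows that
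$$\Pr[\text{wrong output}]\,(e^{2\varepsilon m}-1)\le2\varepsilon\,\mathbb E[M]\le4(A+1/\varepsilon).$$
By the choice of $m$, the error probability is at most $\delta$. ∎

### A.2 Bit complexity

After each correction, round the real and imaginary parts of the entries of $Y$ to multiples of a power of two $\xi$, keeping $Y$ Hermitian. Inequality (3) leaves a slack of $\eta/30$ per correction. It therefore suffices to show that each rounding keeps $Y$ positive definite and raises $\Psi$ by at most $\eta/30$, for every labeling. We argue by induction over the corrections of an epoch.

First use the empty labeling, for which $Z=I$, together with $u^*=0$. Then $\Psi$ starts the epoch at $0$. By (2), the bound on resets and the induction hypothesis, $\Psi\le\eta n\tau$ just before the next rounding. So the eigenvalues $\lambda$ of $Y$ satisfy
$$\sum_\lambda\Big(\frac1\lambda+\ln\lambda-1\Big)=D(I,Y)\le\frac{\theta\eta n\tau}L\le8n .$$
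Every summand is nonnegative. It follows that $1/(18n)\le\lambda\le e^{9n}$ for every eigenvalue.

The rounding error has Frobenius norm at most $n\xi$. Suppose $n\xi\le1/(36n)$. Then every matrix $\tilde Y$ on the segment from $Y$ to its rounding is positive definite, with $\|\tilde Y^{-1}\|\le36n$.

For any labeling we have $\|Z\|\le n$. The gradient $\tilde Y^{-1}-\tilde Y^{-1}Z\tilde Y^{-1}$ of $D(Z,\cdot)$ thus has operator norm $O(n^3)$ on this segment, and rounding changes $D$ by $O(n^5\xi)$. Taking $\xi$ to be a sufficiently small constant multiple of $\eta\theta/(Ln^5)$ completes the induction.

Each entry of $Y$ then has $O(n+\log(1/\eta))$ bits. The numbers $u(a,b)$ lie in $[-2,2]$ and are integer combinations of $2$ and $\beta$, so they also have polynomial bit length. ∎
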